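# Minimax-optimal Replicable Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study replicable regret minimization in Markov decision processes (MDPs). A learner is $\rho$-replicable if two runs that share a random seed, but receive independent rewards and transitions, deploy the same sequence of policies with probability at least $1-\rho$. We propose Lazy Optimism with RE-rounding (LORE), which handles episodic MDPs as well as mixing average-reward MDPs observed along one trajectory. Given a realizable hypothesis class whose Bellman errors have eluder dimension $d$, LORE is $\rho$-replicable and has regret $\tilde O(d^{3/2}\sqrt{\tau T}/\rho)$, plus a burn-in cost polylogarithmic in $T$. Here $\tau$ is the mixing time, or one in the episodic case, and the size of the class enters only the burn-in cost. We also prove a lower bound that matches the leading term in $d$, $\tau$, $T$ and $\rho$. Up to logarithmic factors, this determines the minimax replicable regret of linear bandits at every horizon, and of linear average-reward MDPs beyond a polynomial horizon. To our knowledge, the best previous bound for linear bandits was $\tilde O(d^3\sqrt T/\rho)$, and no replicable $\sqrt T$ bound was known for MDPs with function approximation.

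## 1 Introduction

Reinforcement learning (RL) algorithms choose their own data. A small fluctuation in early rewards changes the next policy, which changes everything observed afterwards, so two runs of one algorithm can behave very differently. Replicability (Impagliazzo et al., 2022) asks that the output be unchanged, with high probability, when the data are redrawn and the seed is kept. In online problems the output is the entire sequence of decisions (Esfandiari et al., 2023).

The cost of this requirement is poorly understood. For linear bandits in dimension $d$, the regret $\tilde O(d^4\sqrt T/\rho^2)$ of Esfandiari et al. (2023) was improved to $\tilde O(d^3\sqrt T/\rho)$ by Deb et al. (2026), while the rate without replicability is $d\sqrt T$. For MDPs, existing work bounds the number of samples needed to output one replicable policy in tabular or linear models. This leaves two questions.

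- **Replicable exploration with function approximation.** Can two runs that visit different states deploy identical policies and still have $\sqrt T$ regret?
- **The optimal rate.** How must the regret depend on the dimension and on $\rho$?

We answer both using the central idea of the LOOP algorithm of He, Zhong and Yang (2024). LOOP holds an optimistic pair $(Q,J)$ until its own data refute it, and an eluder argument shows that refutations are rare. Its authors need this because every switch costs the span of the bias function. We need it because every switch is an occasion for two runs to separate. Our contributions are as follows.

- **LORE algorithm.** We split the Bellman error into one noisy scalar per deployed policy and a nonnegative term of small variance. The scalars are rounded repeatedly in dyadic blocks, which saves a factor $\sqrt d$ in regret over rounding each of them once.
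- **Regret guarantee.** LORE is $\rho$-replicable with leading regret term $\tilde O(d^{3/2}\sqrt{\tau T}/\rho)$ (Theorem 4.1). It needs neither Bellman completeness nor a simulator.
- **Matching lower bound.** Every $\rho$-replicable learner has regret $\Omega(\min\{T,d^{3/2}\sqrt{\tau T}/\rho\})$ on some linear instance (Theorem 4.2).

| Work | Model | Guarantee under replicability |
|---|---|---|
| **LORE (Theorem 4.1)** | General classes, episodic or average-reward | Regret $\tilde O(d^{3/2}\sqrt{\tau T}/\rho)$ + burn-in |
| **LORE (Theorem 4.1)** | Linear bandits | Regret $\tilde O(d^{3/2}\sqrt{T}/\rho)$ |
| **Theorem 4.2** | Linear bandits, linear average-reward MDPs | Regret $\Omega(\min\{T,d^{3/2}\sqrt{\tau T}/\rho\})$ |
| Deb et al. (2026) | Linear bandits | Regret $\tilde O(d^{3}\sqrt T/\rho)$ |
| Esfandiari et al. (2023) | Linear bandits | Regret $\tilde O(d^{4}\sqrt T/\rho^2)$ |
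| Eaton et al. (2025) | Episodic linear MDPs | Polynomial sample complexity |
| Hopkins et al. (2025) | Episodic tabular MDPs | $\tilde O(S^2A)$ samples, other parameters fixed |

*Table 1: Comparison with the closest work. Our results are statistical, and LORE is not computationally efficient.*

### 1.1 Related Work

**Replicable Bandits and RL.** Besides the work in Table 1, Karbasi et al. (2023) and Eaton et al. (2023) initiated replicable policy learning in tabular MDPs. Hopkins et al. (2024) related replicable mean estimation to isoperimetric tilings. Our lower bound follows their geometric intuition, but has to handle a learner that chooses which directions to measure. Banihashem et al. (2026) showed that composing replicable algorithms adaptively can require a quadratic overhead in samples. Re-rounding reduces the effect of adaptivity in our setting.

**General Function Approximation.** Jiang et al. (2017) introduced elimination by average Bellman error. Du et al. (2021) and Jin et al. (2021) extended it, and our dimension is a variant of the Bellman eluder dimension of the latter. Dong et al. (2020) used elimination at several accuracies to obtain $\sqrt T$ regret. Maximizing value minus loss follows Liu et al. (2023), and He and Zhou (2026) applied the exponential mechanism to such a score to obtain privacy. These works do not address replicability.

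**Low-Switching Algorithms.** Rare updates go back to Abbasi-Yadkori et al. (2011). Xiong et al. (2023) triggered updates by the loss of the current hypothesis in episodic problems. He, Zhong and Yang (2024) developed this approach for average-reward problems with paired hypotheses $(Q,J)$. We adopt their hypotheses and their way of counting switches.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and $x\wedge y=\min\{x,y\}$. The symbol $\tilde O$ hides factors polynomial in $\log T$ and $\log(1/\delta)$, where $\delta$ is a failure probability. It does not hide the logarithm of the size of the hypothesis class.

Learning lasts $T$ rounds. In round $t$ the learner announces a deterministic Markov policy $\pi_t$, follows it, and receives an observation $o_t$ that includes a reward $r_t\in[0,1]$. We treat two protocols.

- In an *average-reward MDP* (AMDP), a round is one step, $o_t=(s_t,a_t,r_t)$, and there are no resets. We assume that
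$$J^*+Q^*(s,a)=r(s,a)+\mathbb PV^*(s,a),\qquad V^*(s)=\max_aQ^*(s,a)$$
has a bounded solution. Here $r$ is the mean reward and $\mathbb PV(s,a)$ is the expectation of $V$ at the next state.
- In an *episodic MDP*, a round is an episode of $H$ steps from a fixed state $s_1$. The observation is the trajectory, $r_t$ is its total reward, and $J^*$ is the optimal expected total reward. Bandits are the case $H=1$.

Throughout, maxima over actions are attained and greedy policies are measurable.

**Definition 1 (Replicability).** A learner is $\rho$-replicable on a family of MDPs if the following holds on each member. Two runs with the same seed and independent randomness in the environment announce the same sequence $(\pi_1,\dots,\pi_T)$ with probability at least $1-\rho$. The probability includes the draw of the seed.

**Learning Objective.** We seek a $\rho$-replicable learner with small regret $\mathrm{Reg}(T)=\sum_{t=1}^T(J^*-r_t)$.

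## 3 General Function Approximation

The learner is given a finite hypothesis class $\mathcal H$. Infinite classes are treated after Assumption 3.

**Definition 2 (Hypothesis and gap).** In an AMDP, a hypothesis is a pair $f=(Q_f,J_f)$ with $Q_f$ bounded. We put $V_f(s)=\max_aQ_f(s,a)$ and define the gap
$$c_f(o)=V_f(s)-Q_f(s,a).$$
In an episodic MDP, a hypothesis is $f=(Q_{f,h})_{h\le H}$, with $V_{f,h}$ defined likewise, $V_{f,H+1}=0$, and
$$J_f=V_{f,1}(s_1),\qquad c_f(o)=\sum_{h=1}^H\big(V_{f,h}(s_h)-Q_{f,h}(s_h,a_h)\big).$$
In both cases $\pi_f$ is a fixed greedy policy for $Q_f$.

**Assumption 1 (Boundedness).** For all $f\in\mathcal H$, we have $J_f\in[0,1]$ and $c_f\le B$, where $B$ is known.

**Assumption 2 (Mixing, for AMDPs only).** Each $\pi_f$ has a stationary distribution. From any start, its state distribution after $t_{\rm mix}$ steps is within $1/4$ of that distribution in total variation, where $t_{\rm mix}$ is known.

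Unlike in the non-replicable problem, a bounded span cannot replace Assumption 2 (Appendix A). We set $\tau=1+t_{\rm mix}\lceil\log_2T\rceil$ for AMDPs and $\tau=1$ for episodic MDPs.

### 3.1 Eluder Dimension of the Total Bellman Error

For $g\in\mathcal H$, let $\mathbb E_g$ denote expectation over one round of $\pi_g$, taken at stationarity in an AMDP. Define
$$R(g)=\mathbb E_g[r],\qquad G(f,g)=\mathbb E_g[c_f(o)]\ge0.$$
The total Bellman error of $f$ under $\pi_g$ is, in the two protocols respectively,
$$\mathcal E(f,g)=\mathbb E_g\big[(Q_f+J_f-r-\mathbb PV_f)(s,a)\big],$$
$$\mathcal E(f,g)=\sum_{h=1}^H\mathbb E_g\big[(Q_{f,h}-r_h-\mathbb P_hV_{f,h+1})(s_h,a_h)\big].$$

**Lemma 3.1 (Decomposition).** We have $\mathcal E(f,g)=J_f-R(g)-G(f,g)$. In particular, $\mathcal E(f,f)=J_f-R(f)$ and $R(g)\le J^*$.

*Proof.* In an AMDP, stationarity gives $\mathbb E_g[\mathbb PV_f]=\mathbb E_g[V_f]$. In an episode, the terms $V_{f,h}$ telescope. This proves the identity. The second claim uses $G(f,f)=0$. For the third, apply the identity to the exact solution of the Bellman equation, whose Bellman error is zero. $\square$

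**Assumption 3 (Realizability).** Some $f^*\in\mathcal H$ satisfies $|J_{f^*}-J^*|\le1/T$ and $|\mathcal E(f^*,g)|\le1/T$ for all $g\in\mathcal H$.

This holds if $\mathcal H$ contains the exact solution. If an infinite class contains it, we take $\mathcal H$ to be a sup-norm net of that class of radius $1/(3HT)$, with $H=1$ for AMDPs.

**Definition 3 (Dimension).** Let $\dim(\mathcal H,\alpha)$ be the largest $m$ for which there are $\alpha'\ge\alpha$ and $f_1,\dots,f_m\in\mathcal H$ with
$$\mathcal E(f_i,f_i)>\alpha'\quad\text{and}\quad\sum_{j<i}\mathcal E(f_i,f_j)^2\le\alpha'^2\qquad\text{for all }i\le m.$$
The learner knows an integer $d\ge\max\{1,\dim(\mathcal H,T^{-1/2})\}$.

### 3.2 Relation with Bellman Rank

**Lemma 3.2 (Low rank implies low dimension).** Suppose that $\mathcal E(f,g)=\langle W_f,X_g\rangle$ for vectors in $\mathbb R^D$ with $\|W_f\|\le C_W$ and $\|X_g\|\le C_X$. Then $\dim(\mathcal H,\alpha)=O(D\log(2+C_WC_X/\alpha))$.

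The vectors need not be known. The standard proof is in Appendix B, which applies the lemma to linear bandits, linear AMDPs, linear MDPs and linear $Q^*/V^*$ models.

## 4 Lazy Optimism with Re-rounding

LORE uses two randomized subroutines. Every call receives a fresh part of the shared seed.

- $\mathrm{Round}(y;\gamma)$ takes $y\in[0,1]^b$ and $\gamma\in(0,1]$. It draws independent uniform points of $[-1,2]^b$ and returns the first one within distance $\gamma$ of $y$. This is the ball partition of Charikar et al. (1998).
- $\mathrm{Select}(S)$ takes a score $S$ on a finite set. It draws independent $Z_f\sim\mathrm{Exp}(1)$ and returns the minimizer of $Z_fe^{-\iota S(f)}$, with $\iota$ given below. This is the exponential mechanism (McSherry and Talwar, 2007) with correlated sampling, a combination related to the reductions of Bun et al. (2023).

The parameters are
$$L=\lfloor\tfrac12\log_2T\rfloor,\qquad\Delta_\ell=2^{-\ell},\qquad N=(d+1)L,\qquad q=\lfloor\log_2d\rfloor+1,$$
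$$\iota_0=\log\frac{6NL}\delta,\qquad\iota=\iota_0+\log|\mathcal H|,\qquad\epsilon_R=\frac\rho{2000\,dL^2q^{3/2}},\qquad\epsilon_G=\frac\rho{256\,\iota N\sqrt d},$$
$$C_R=\frac{36\tau\iota_0}{\epsilon_R^2},\qquad C_G=\frac{200\tau B\iota}{\epsilon_G^2},\qquad n_\ell=\Big\lceil\frac{C_R}{\Delta_\ell^2}+\frac{C_G}{\Delta_\ell}\Big\rceil.$$

For each level $\ell\in\{1,\dots,L\}$, LORE keeps a list of the $m_\ell\le d$ hypotheses refuted at accuracy $\Delta_\ell$. Entry $j$ consists of the hypothesis $g_{\ell,j}$, its empirical reward $\hat R_{\ell,j}$, a rounded reward $Y_{\ell,j}$, and empirical gaps $\hat G_{\ell,j}(f)$ for all $f\in\mathcal H$. LORE also keeps a stage counter $k$ and an upper estimate $U$ of the optimal value.

Following Lemma 3.1, define the loss and the score by
$$\mathcal L(f)=\max_{\ell\le L}\frac1{\Delta_\ell}\Big(\sum_{j\le m_\ell}\big(J_f-Y_{\ell,j}-\hat G_{\ell,j}(f)\big)^2\Big)^{1/2},\qquad S(f)=\frac{J_f}{\Delta_k}-16\,\mathcal L(f).$$
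Each *epoch* has three steps.

- **Optimistic selection** (Line 1). Choose a hypothesis with high value and small loss.
- **Lazy execution** (Lines 2–4). Keep its policy through batches of increasing length, until it is refuted or passes level $k$.
- **Re-rounding** (Lines 5–6). Store a refuted hypothesis, and jointly round the most recent dyadic block of raw rewards.

---

**Algorithm 1: LORE$(\mathcal H,d,T,\rho,\delta)$**

Initialize $U=1$, $k=1$ and empty lists. Stop as soon as $T$ rounds have been played.

1. Set $f=\mathrm{Select}(S)$ over $\{f'\in\mathcal H:J_{f'}\le U\}$, and set $\ell=1$.
2. Play $\pi_f$ for a *batch* of $n_\ell$ rounds. Let $\hat R$ be the mean reward in the batch. For each $f'\in\mathcal H$, let $\hat G(f')=(\text{batch mean of }c_{f'})\wedge21\Delta_\ell$.
3. If $J_f-\mathrm{Round}(\hat R;\Delta_\ell/2)>2\Delta_\ell$, declare $f$ refuted and go to Line 5.
4. If $\ell<k$, increase $\ell$ by one and go to Line 2. Otherwise set $U\leftarrow U\wedge(J_f+2\Delta_k)$, increase $k$ by one, and go to Line 1.
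5. If $m_\ell=d$, play $\pi_f$ in all remaining rounds. Otherwise increase $m_\ell$ by one and append $(f,\hat R,\hat G)$ to list $\ell$.
6. Let $b$ be the largest power of two dividing $m_\ell$, and let $I$ be the last $b$ indices of list $\ell$. Overwrite $(Y_{\ell,j})_{j\in I}\leftarrow\mathrm{Round}\big((\hat R_{\ell,j})_{j\in I};\ \Delta_\ell/(100\sqrt q)\big)$. Go to Line 1.

---

The set in Line 1 is never empty, since it contains the previously selected hypothesis. Because $n_L>T$, no batch at level $L$ is completed, so $k\le L$. Every run therefore has at most $N$ epochs and $NL$ batches.

**Theorem 4.1 (Replicability and regret).** Suppose Assumptions 1–3 hold, $T\ge1024d$, $\rho\in(0,1)$ and $\delta\in(0,\rho/4]$. Then LORE is $\rho$-replicable, and with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le\tilde O\Big(\frac{d^{3/2}\sqrt{\tau T}}\rho+\frac{\tau Bd^4\log^3(2|\mathcal H|)}{\rho^2}\Big).$$
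For bandits one may set $C_G=0$, and the second term then disappears.

Taking $\delta\le1/T$ gives the same bound in expectation. If $T<1024d$, playing a fixed policy already satisfies it. The next theorem shows that the leading term cannot be improved.

**Theorem 4.2 (Lower bound).** There is an absolute constant $c>0$ such that the following holds for all $D\ge640$, $t_{\rm mix}\ge3$, $T\ge1$ and $0<\rho\le1/100$. There is a family of two-state linear AMDPs, with finitely many actions, feature dimension $D+2$ and mixing time at most $t_{\rm mix}$ under every policy, on which every $\rho$-replicable learner satisfies
$$\sup_{\text{instance}}\mathbb E[\mathrm{Reg}(T)]\ge c\min\Big\{T,\frac{D^{3/2}\sqrt{t_{\rm mix}T}}\rho\Big\}.$$
The same bound, with $t_{\rm mix}$ replaced by one, holds for linear bandits with Bernoulli rewards in dimension $D+1$.

For $D$ and $\rho$ in this range, the minimax replicable regret of linear bandits is thus $\tilde\Theta(\min\{T,D^{3/2}\sqrt T/\rho\})$. For linear AMDPs it is $\tilde\Theta(D^{3/2}\sqrt{t_{\rm mix}T}/\rho)$ once $T$ exceeds a polynomial in $D$, $B$, $t_{\rm mix}$ and $1/\rho$.

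## 5 Proof Overview

This section suppresses logarithmic factors. Complete proofs are in Appendices C and D.

**Part 1: Bound on the number of switches.** A hypothesis refuted at level $\ell$ has small Bellman error under the earlier policies of that list and large error under its own. Each list therefore has length at most $d$. A policy reaches level $\ell$ only if it is $O(\Delta_\ell)$-optimal. Batches of length $n_\ell\approx\tau d^2/(\rho\Delta_\ell)^2$ thus give regret
$$\max_\Delta\min\Big\{T\Delta,\frac{\tau d^3}{\rho^2\Delta}\Big\}\le\frac{d^{3/2}\sqrt{\tau T}}\rho.$$

**Part 2: Agreement on the rewards.** The loss requires the vector of up to $d$ rewards to Euclidean accuracy $\Delta$, and the entries arrive adaptively. Let $e$ be the sampling error of one entry. Rounding each entry once, to accuracy $\Delta/\sqrt d$, gives total disagreement probability $d^{3/2}e/\Delta$, which leads to regret $d^2\sqrt{\tau T}/\rho$.

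Rounding a block of $b$ entries to Euclidean accuracy $\Delta$ causes disagreement with probability only $be/\Delta$. Every prefix is a union of logarithmically many dyadic blocks, and all block sizes sum to $\tilde O(d)$. The total falls to $de/\Delta$, which explains the batch length in Part 1.

**Part 3: Agreement on the hypotheses.** A policy at level $\ell$ is nearly optimal, so any hypothesis that assigns it a mean gap above $21\Delta_\ell$ can be ruled out. A nonnegative variable bounded by $B$ with mean $O(\Delta_\ell)$ has variance $O(B\Delta_\ell)$. Uniform estimation over $\mathcal H$ therefore takes a number of rounds proportional to $1/\Delta_\ell$. Each of these rounds costs $O(\Delta_\ell)$, so their total is a burn-in cost.

**Part 4: Lower bound.** For a fixed seed, a replicable learner divides the parameter space into cells, one for each policy sequence. Each sequence measures most directions only weakly. Low regret forces its cell to be narrow in those directions. Gaussian integration by parts then shows that many parameters lie near a cell boundary, where two runs disagree.

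## 6 Conclusion

Lazy updates reduce replicable exploration to a small number of shared decisions, and re-rounding makes those decisions at optimal cost. We do not claim that the burn-in term is optimal, or that the horizon dependence is optimal for episodic linear MDPs. Efficient implementations and extensions to model-based classes or V-type Bellman rank remain open.

# Appendix

## A Technical Novelties and Further Discussions

**Origin of the ingredients.** Lemma 3.1 is a form of the performance difference identity (Kakade and Langford, 2002). The dyadic schedule is that of the binary counting mechanism in differential privacy (Dwork et al., 2010; Chan et al., 2011). Our additions are the use of Lemma 3.1 to remove $\log|\mathcal H|$ from the leading term, the use of dyadic blocks for adaptive replicable rounding, and the lower bound.

**A bounded span is not enough.** Consider an AMDP whose initial state pays one and moves to one of two absorbing states $x,y$ with equal probability. Each absorbing state has two actions, which pay zero and one. The two correct actions are independent uniform bits. Here $J^*=1$ and $V^*=0$.

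Condition on the first run entering $x$ and the second entering $y$, an event of probability $1/4$. The runs then disagree with probability at most $4\rho$. The second run learns nothing about the correct action at $x$, so its policy is wrong there with probability $1/2$ in each round. The first run is therefore wrong with probability at least $1/2-4\rho$ in each round after the first. Its unconditional expected regret is at least $(T-1)(1/4-2\rho)$.

## B Concrete Examples

*Proof of Lemma 3.2.* Take a sequence as in Definition 3, and put
$$\Lambda_i=(\alpha'/C_W)^2I+\sum_{j<i}X_{f_j}X_{f_j}^\top.$$
Then $W_{f_i}^\top\Lambda_iW_{f_i}\le2\alpha'^2$. Since $\langle W_{f_i},X_{f_i}\rangle>\alpha'$, Cauchy–Schwarz gives $X_{f_i}^\top\Lambda_i^{-1}X_{f_i}\ge1/2$. The matrix determinant lemma and the AM–GM inequality yield
$$(3/2)^m\le\frac{\det\Lambda_{m+1}}{\det\Lambda_1}\le\Big(1+\frac{mC_W^2C_X^2}{D\alpha^2}\Big)^D.$$
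Solving for $m/D$ proves the claim. $\square$

In the examples below, all norms are bounded by a polynomial in $T$, and $\mathcal H$ is a net as described after Assumption 3.

**Bandits.** Here $\mathcal E(f,g)=Q_f(a_g)-r(a_g)$, where $a_g$ is the greedy action of $g$. Hence $\dim(\mathcal H,\alpha)$ is at most the eluder dimension (Russo and Van Roy, 2013) of the reward class at scale $\alpha$. For linear rewards in $\mathbb R^D$, Lemma 3.2 gives $d=\tilde O(D)$.

**Linear AMDPs.** Suppose $\mathbb P(\cdot\mid s,a)=\langle\phi(s,a),\nu(\cdot)\rangle$ and $r=\langle\phi,\theta\rangle$, where $\phi\in\mathbb R^D$ has first coordinate one. Then $Q^*$ is linear in $\phi$. For $Q_f=\langle\phi,w_f\rangle$,
$$\mathcal E(f,g)=\Big\langle w_f+J_fe_1-\theta-\int V_f\,d\nu,\ \mathbb E_g[\phi]\Big\rangle.$$
Both $d$ and $\log|\mathcal H|$ are $\tilde O(D)$. Under Assumption 2, the regret is $\tilde O(D^{3/2}\sqrt{t_{\rm mix}T}/\rho+t_{\rm mix}BD^7/\rho^2)$.

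**Episodic MDPs of low Q-type Bellman rank.** If the expected Bellman error at each step factors in dimension $D$, concatenating the factors gives $d=\tilde O(DH)$. This covers linear MDPs and linear Bellman complete classes.

**Linear $Q^*/V^*$ models.** Take the hypotheses for which $Q_f$ and $V_f$ are linear in features of dimensions $D_1$ and $D_2$. Then $c_f$ is linear in the parameters of $f$. With $c^*$ denoting the gap of the exact solution, Lemma 3.1 gives
$$\mathcal E(f,g)=J_f-J^*-\mathbb E_g[c_f-c^*].$$
The rank is at most $D_1+D_2+1$ for AMDPs and $H(D_1+D_2)+1$ for episodic MDPs.

## C Proof of Main Results for LORE

### C.1 The good event

Call a completed batch of $\pi_f$ at level $\ell$ *accurate* if
$$|\hat R-R(f)|\le\epsilon_R\Delta_\ell,\qquad\big|\hat G(f')-\big(G(f',f)\wedge21\Delta_\ell\big)\big|\le\epsilon_G\Delta_\ell\quad\text{for all }f'\in\mathcal H.$$

**Lemma C.1.** With probability at least $1-\delta$, all of the following hold.

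1. Every completed batch is accurate.
2. In every batch, including a truncated last one, $\sum_t(R(f)-r_t)\le2\sqrt{\tau\iota_0n}+4\tau\iota_0$, where $n$ is its length.
3. Every call to Select returns an $f$ with $S(f)\ge\max S-1$.

*Proof.* The policy and the length of a batch are determined when it starts. We may therefore apply Lemma E.1 conditionally on the past.

Apply it to the reward with $x=\iota_0$. Over at most $NL$ batches, the failure probability is at most $\delta/3$, and claim 2 follows. In a completed batch, $\eta=\tau\iota_0/n_\ell\le(\epsilon_R\Delta_\ell)^2/36$. The error is then at most $2\sqrt\eta+4\eta\le6\sqrt\eta\le\epsilon_R\Delta_\ell$.

Next apply it to each $c_{f'}$ with $x=\iota$. The total failure probability is again at most $\delta/3$. Now $\eta=\tau\iota B/n_\ell\le\epsilon_G^2\Delta_\ell/200$, so the clipped error is at most $2\sqrt{21\Delta_\ell\eta}+4\eta\le\epsilon_G\Delta_\ell$. In a bandit, $c_{f'}(o)$ is determined by the action, so this error is zero even when $C_G=0$.

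By Lemma E.3, claim 3 fails with probability at most $N|\mathcal H|e^{-\iota}\le\delta/6$. $\square$

### C.2 Optimism and the number of switches

**Lemma C.2.** On the event of Lemma C.1, the case $m_\ell=d$ in Line 5 never occurs. Moreover, every hypothesis $f$ played at level $\ell$ satisfies $J^*-R(f)\le9\Delta_\ell$.

*Proof.* We show by induction that, at the start of each epoch,
$$J_{f^*}\le U\le J_{f^*}+12\Delta_k,\qquad U-R(g_{\ell,j})\le20\Delta_\ell\quad\text{for all stored entries}.\tag{C.1}$$
This holds initially. Assume it holds at the start of some epoch. We repeatedly use $\Delta_\ell\ge T^{-1/2}\ge1/T$.

**Step 1: Accuracy of the loss.** Let $\mathcal L^\circ(f)$ be the loss obtained by replacing $Y_{\ell,j}$ with $R(g_{\ell,j})$ and $\hat G_{\ell,j}(f)$ with $G(f,g_{\ell,j})\wedge21\Delta_\ell$.

By Line 6, the binary expansion of $m_\ell$ divides list $\ell$ into at most $q$ blocks, each holding the output of one call to Round. Therefore $\|Y_\ell-\hat R_\ell\|\le\Delta_\ell/100$. The triangle inequality gives, for all $f$,
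$$|\mathcal L(f)-\mathcal L^\circ(f)|\le\frac1{100}+\sqrt d\,\epsilon_R+\sqrt d\,\epsilon_G\le\frac3{100}.\tag{C.2}$$

**Step 2: The loss of $f^*$.** For an entry $g$ of list $\ell$, Lemma 3.1 and (C.1) give
$$G(f^*,g)\le U-R(g)+1/T\le21\Delta_\ell.$$
So clipping has no effect on $\mathcal L^\circ(f^*)$, whose residuals are the errors $\mathcal E(f^*,g)$. Hence $\mathcal L^\circ(f^*)\le\sqrt{d/T}\le1/32$, and (C.2) gives $\mathcal L(f^*)\le1/16$.

**Step 3: The selected hypothesis.** By (C.1), $f^*$ is a candidate in Line 1. The selected $f$ therefore satisfies
$$\frac{J_f}{\Delta_k}-16\mathcal L(f)\ge S(f^*)-1\ge\frac{J_{f^*}}{\Delta_k}-2.$$
Since $J_f\le U\le J_{f^*}+12\Delta_k$, we obtain
$$J_f\ge J_{f^*}-2\Delta_k,\qquad\mathcal L^\circ(f)\le\frac{14}{16}+\frac3{100}<1.\tag{C.3}$$
Suppose that $G(f,g)\ge21\Delta_\ell$ for some entry $g$ of list $\ell$. Its residual in $\mathcal L^\circ(f)$ would be at most $U-R(g)-21\Delta_\ell\le-\Delta_\ell$, contradicting (C.3). So no residual is clipped, and
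$$\sum_{j\le m_\ell}\mathcal E(f,g_{\ell,j})^2\le\Delta_\ell^2\qquad\text{for every }\ell.\tag{C.4}$$

**Step 4: The tests.** The rounded value in Line 3 is within $\Delta_\ell$ of $R(f)$. Refutation at level $\ell$ thus implies $\mathcal E(f,f)>\Delta_\ell$, and passing implies $J_f-R(f)\le3\Delta_\ell$.

If $f$ is played at level $\ell\le k$, then either it passed level $\ell-1$ or $\ell=1$. In both cases $J_f-R(f)\le6\Delta_\ell$. By (C.3), $J_{f^*}-R(f)\le8\Delta_\ell$, and so
$$J^*-R(f)\le9\Delta_\ell,\qquad U-R(f)\le20\Delta_\ell.\tag{C.5}$$

**Step 5: The end of the epoch.** Suppose $f$ is refuted at level $\ell$. Inequality (C.4) and Step 4 hold for $f$, and they held for each earlier entry of the list when that entry was added. Thus $g_{\ell,1},\dots,g_{\ell,m_\ell},f$ is a sequence as in Definition 3, with $\alpha'=\Delta_\ell$. It follows that $m_\ell+1\le d$. The new entry satisfies (C.1) by (C.5).

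Suppose instead that $f$ passes level $k$. Then $J_f\le R(f)+3\Delta_k\le J_{f^*}+4\Delta_k$. Together with (C.3), this gives
$$J_{f^*}\le J_f+2\Delta_k\le J_{f^*}+12\Delta_{k+1}.$$
Since $U$ never increases, (C.1) holds at the start of the next epoch. $\square$

### C.3 Proof of Theorem 4.1

**Step 1: Regret.** Work on the event of Lemma C.1. Let $T_\ell$ be the number of rounds played at level $\ell$. Then $T_\ell\le T\wedge Nn_\ell$ and $n_\ell\le2C_R/\Delta_\ell^2+C_G/\Delta_\ell$. Consequently,
$$T_\ell\Delta_\ell\le\Big(T\Delta_\ell\wedge\frac{2NC_R}{\Delta_\ell}\Big)+NC_G\le\sqrt{2NC_RT}+NC_G.$$
By Lemma C.2, claim 2 of Lemma C.1, and Cauchy–Schwarz over the batches,
$$\mathrm{Reg}(T)\le9L\big(\sqrt{2NC_RT}+NC_G\big)+2\sqrt{\tau\iota_0NLT}+4\tau\iota_0NL.$$
Here $NC_R=\tilde O(\tau d^3/\rho^2)$ and $NC_G=\tilde O(\tau Bd^4\iota^3/\rho^2)$. If $\tau\le T$, the last two terms are $\tilde O(d^{3/2}\sqrt{\tau T})$. If $\tau>T$, the theorem follows from $\mathrm{Reg}(T)\le T$.

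**Step 2: Disagreement at one call.** Consider two runs with the same seed, and number their subroutine calls in order. Suppose the first $i-1$ calls returned the same values in both runs. The runs have then played the same policies for the same numbers of rounds. They also share $U$, $k$, the stored hypotheses and all $Y_{\ell,j}$. In particular, their $i$-th calls, if any, occur at the same line with the same radius and dimension, or the same candidate set.

Suppose also that all batches completed so far are accurate in both runs. The seed of call $i$ is independent of both histories. Conditionally on these histories, the outputs differ with probability at most $p_i$, where $p_i$ is as follows.

- *Line 3.* The inputs differ by at most $2\epsilon_R\Delta_\ell$. Lemma E.2 gives $p_i=8\epsilon_R$.
- *Line 6, with block size $b$.* The inputs are at distance at most $2\epsilon_R\Delta_\ell\sqrt b$. Lemma E.2 gives $p_i=400\,b\sqrt q\,\epsilon_R$.
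- *Line 1.* Only the empirical gaps differ, each by at most $2\epsilon_G\Delta_\ell$. The scores therefore differ by at most $32\sqrt d\,\epsilon_G$. Lemma E.3 gives $p_i=64\iota\sqrt d\,\epsilon_G=\rho/(4N)$.

**Step 3: Summation.** There are at most $NL\le2dL^2$ calls in Line 3 and at most $N$ in Line 1. In one list, block size $2^j$ occurs at most $d/2^j$ times, so the block sizes in that list sum to at most $dq$. Along every history,
$$\sum_ip_i\le16dL^2\epsilon_R+400dLq^{3/2}\epsilon_R+\frac\rho4\le\frac\rho2.$$
If the policy sequences differ, then either some batch is inaccurate or there is a first differing call to which Step 2 applies. The probability of this is at most $2\delta+\rho/2\le\rho$. $\square$

## D Proof of the Lower Bound

**Step 1: The instances.** Let $\mathcal A$ be a finite $1/8$-net of the unit sphere of $\mathbb R^D$, consisting of unit vectors. Put $\lambda=3/t_{\rm mix}\in(0,1]$. The states are $0$ and $1$, the initial state is $0$, and the reward equals the state. For $\|\theta\|\le1/2$, let
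$$\mathbb P_\theta(1\mid s,a)=(1-\lambda)s+\lambda\,\frac{1+\langle\theta,a\rangle}2.$$
This is a linear AMDP with features $(1,s,a)$. Under any policy, the two rows of the transition matrix are within $1-\lambda/2$ in total variation. Since $(1-\lambda/2)^{t_{\rm mix}}\le e^{-3/2}<1/4$, the mixing condition holds.

Define $c_\theta(a)=\frac12\max_{a'\in\mathcal A}\langle\theta,a'-a\rangle\ge0$. The Bellman equation is solved by
$$J^*=\tfrac12\big(1+\max_a\langle\theta,a\rangle\big),\qquad V^*(s)=s/\lambda,\qquad Q^*(s,a)=s/\lambda-c_\theta(a).$$
Telescoping, with $V^*(s_1)=0\le V^*(s_{T+1})$, gives
$$\mathbb E[\mathrm{Reg}(T)]\ge\mathbb E\sum_{t=1}^Tc_\theta(a_t).\tag{D.1}$$
For bandits, take $\lambda=1$ and regard $s_{t+1}$ as the reward of round $t$. A bandit learner is then a learner whose policies ignore the state, and (D.1) is an equality. It suffices to bound the right side of (D.1) from below.

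**Step 2: Weakly measured directions.** There are finitely many policy sequences $\sigma=(\pi_1,\dots,\pi_T)$. For each one, define
$$\Lambda_\sigma=\sum_{t=1}^T\sum_{s\in\{0,1\}}\pi_t(s)\pi_t(s)^\top.$$
Let $\Pi_\sigma$ be the orthogonal projection onto the span of the eigenvectors of $\Lambda_\sigma$ with eigenvalue at most $20T/D$. Since $\operatorname{tr}\Lambda_\sigma=2T$, we have $\operatorname{rank}\Pi_\sigma\ge0.9D$.

Call $\sigma$ *misaligned* with $\theta$ if $\|\Pi_\sigma\theta\|>\|\theta\|/2$. We claim that along every state path, a misaligned sequence satisfies
$$\sum_tc_\theta(a_t)\ge T\|\theta\|/200.\tag{D.2}$$
To see this, put $\bar\theta=\theta/\|\theta\|$ and $v=\Pi_\sigma\theta/\|\Pi_\sigma\theta\|$, so that $\langle v,\bar\theta\rangle>1/2$. Any action within distance $1/4$ of $\bar\theta$ has $\langle v,a\rangle>1/4$. Since $v^\top\Lambda_\sigma v\le20T/D$, such actions are played in at most $320T/D\le T/2$ rounds.

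Every other action has $\langle\bar\theta,a\rangle\le1-1/32$, while the best action of the net achieves at least $1-1/128$. Each of the other rounds therefore costs at least $3\|\theta\|/256$, which proves (D.2).

**Step 3: A derivative bound.** Fix the seed, and let $p_\sigma(\theta)$ be the probability that the learner announces $\sigma$. Let $E_\sigma$ be the set of state paths on which it does so. Let $P_\theta^\sigma$ be the law of the path when $\sigma$ is played non-adaptively. Then $p_\sigma(\theta)=P_\theta^\sigma(E_\sigma)$, which is a polynomial in $\theta$.

Under $P_\theta^\sigma$, the derivative of the log-likelihood in a direction $u$ is a sum of martingale differences. Every transition probability lies in $[\lambda/4,1-\lambda/4]$, so the conditional variance of the $t$-th term is at most
$$\frac{(\lambda\langle u,a_t\rangle/2)^2}{3\lambda/16}=\frac43\lambda\langle u,a_t\rangle^2.$$
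The derivative of $p_\sigma$ is the covariance of this sum with the indicator of $E_\sigma$, whose variance is at most $1/4$. By Cauchy–Schwarz,
$$|\langle u,\nabla p_\sigma(\theta)\rangle|\le\sqrt{\lambda\,u^\top\Lambda_\sigma u}\qquad\text{for }\|\theta\|\le1/2.\tag{D.3}$$

**Step 4: Integration by parts.** Independently of the seed, draw $\theta\sim N(0,\omega^2I_D)$, and put
$$\omega=\frac D{1000\rho\sqrt{\lambda T}}\wedge\frac1{\sqrt{8D}},\qquad z=\frac{\|\theta\|^2}{D\omega^2}.$$
When $z\le2$, we have $\|\theta\|\le1/2$, so $\theta$ defines a valid instance.

Call the pair of $\theta$ and the seed *stable* if $p_\sigma(\theta)\ge3/4$ for some $\sigma$, and call that $\sigma$ its *canonical sequence*. At an unstable pair, two runs disagree with probability $1-\sum_\sigma p_\sigma^2>1/4$. Replicability therefore implies
$$\Pr(z\le2,\ \text{unstable})\le4\rho.\tag{D.4}$$

Choose continuously differentiable functions $\varphi,\psi:\mathbb R\to[0,1]$ such that:

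- $\varphi=0$ on $(-\infty,1/2]$, $\varphi=1$ on $[3/4,\infty)$, and $|\varphi'|\le8$;
- $\psi=1$ on $(-\infty,3/2]$, $\psi=0$ on $[2,\infty)$, and $|\psi'|\le4$.

For a fixed seed, the vector field
$$F(\theta)=\psi(z)\sum_\sigma\varphi(p_\sigma(\theta))\,\Pi_\sigma\theta$$
is continuously differentiable and compactly supported. On its support, at most one $\sigma$ has $p_\sigma>1/2$, so at most one term contributes to $F$ or to its derivative.

Gaussian integration by parts gives $\mathbb E[\operatorname{div}F]=\mathbb E\langle\theta,F\rangle/\omega^2$. Define
$$X=\psi(z)\sum_\sigma\varphi(p_\sigma)\Big(\operatorname{rank}\Pi_\sigma-\frac{\|\Pi_\sigma\theta\|^2}{\omega^2}\Big).$$
Expanding the divergence and averaging over the seed, we obtain
$$\mathbb EX=-\mathbb E\Big[\psi'(z)\sum_\sigma\varphi(p_\sigma)\frac{2\|\Pi_\sigma\theta\|^2}{D\omega^2}\Big]-\mathbb E\Big[\psi(z)\sum_\sigma\varphi'(p_\sigma)\langle\nabla p_\sigma,\Pi_\sigma\theta\rangle\Big].$$
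The first integrand has absolute value at most $16$. The second vanishes unless $z\le2$ and the pair is unstable. In that case, (D.3) gives
$$|\langle\nabla p_\sigma,\Pi_\sigma\theta\rangle|\le\sqrt{\lambda\cdot\frac{20T}D\cdot2D\omega^2}=\omega\sqrt{40\lambda T}.$$
Using (D.4), the choice of $\omega$ and $D\ge640$,
$$\mathbb EX\le16+32\rho\,\omega\sqrt{40\lambda T}\le16+0.203D\le0.23D.\tag{D.5}$$

**Step 5: Conclusion.** Let $\mathcal B$ be the event that $z\in[1/2,3/2]$, the pair is stable, and its canonical sequence is misaligned. Suppose that $\Pr(\mathcal B)\le0.09$.

By Chebyshev's inequality, $\Pr(z\notin[1/2,3/2])\le8/D\le0.0125$. Also $4\rho\le0.04$. So with probability at least $0.85$, we have $z\in[1/2,3/2]$, the pair is stable, and its canonical sequence is not misaligned. On this event,
$$X\ge0.9D-\tfrac14\cdot\tfrac32D\ge D/2.$$
Everywhere else, $X\ge-1.1D$. Hence $\mathbb EX\ge0.425D-0.165D=0.26D$, contradicting (D.5).

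Therefore $\Pr(\mathcal B)>0.09$. On $\mathcal B$, the learner plays a misaligned sequence with probability at least $3/4$, and $\|\theta\|\ge\omega\sqrt{D/2}$. Since $c_\theta\ge0$, (D.2) shows that some $\theta$ with $\|\theta\|\le1/2$ satisfies
$$\mathbb E\sum_tc_\theta(a_t)\ge0.09\cdot\frac34\cdot\frac{T\omega\sqrt{D/2}}{200}.$$
Finally,
$$T\omega\sqrt D=\min\Big\{\frac{D^{3/2}\sqrt{T/\lambda}}{1000\rho},\frac T{\sqrt8}\Big\}.$$
With (D.1), this proves Theorem 4.2. $\square$

## E Technical Lemmas

These lemmas are standard. We include proofs to fix the constants.

**Lemma E.1 (Concentration in a batch).** Suppose $\pi_g$ is played for $n\le T$ rounds, from any starting state in the AMDP case. Let $u$ map observations to $[0,M]$, let $\mu=\mathbb E_g[u]$, and let $\hat\mu$ be the batch mean. For $x\ge1$, put $\eta=\tau xM/n$. With probability at least $1-2e^{-x}$,
$$|\hat\mu-\mu|\le2\sqrt{\eta\mu}+4\eta.$$
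On the same event, $|(\hat\mu\wedge K)-(\mu\wedge K)|\le2\sqrt{\eta K}+4\eta$ for every $K\ge\eta$.

*Proof.* Number the rounds of the batch from one. Let $\mathcal F_t$ be the history through round $t$, including the next state. For $t\ge\tau$, put $\mu_t=\mathbb E[u(o_t)\mid\mathcal F_{t-\tau}]$ and $X_t=u(o_t)-\mu_t$.

Under Assumption 2, the distance to stationarity after $jt_{\rm mix}$ steps is at most $2^{-j}$, by submultiplicativity of the Dobrushin coefficient. Hence $|\mu_t-\mu|\le M/T$. In the episodic case $\mu_t=\mu$. With $v=M(\mu+M/T)$, it follows that
$$\mathbb E[e^{\beta X_t}\mid\mathcal F_{t-\tau}]\le e^{\beta^2v}\qquad\text{for }|\beta|\le1/M.$$
Iterate this inequality within each residue class modulo $\tau$, and combine the classes by Hölder's inequality. This gives $\mathbb E\exp(\frac\beta\tau\sum_tX_t)\le\exp(\beta^2vn/\tau)$. Markov's inequality with $|\beta|=M^{-1}\wedge\sqrt{\tau x/(vn)}$ shows that, with probability at least $1-2e^{-x}$,
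$$\Big|\sum_tX_t\Big|\le2\sqrt{\tau xvn}+\tau xM\le2\sqrt{\tau xM\mu n}+3\tau xM.$$
The first $\tau-1$ rounds and the biases $\mu_t-\mu$ contribute at most $\tau M$ in total. This proves the first claim.

The second claim is immediate if $\mu\le K$. If $\mu>K$, then $\hat\mu\ge K-2\sqrt{\eta K}-4\eta$, because $y\mapsto y-2\sqrt{\eta y}$ is increasing for $y\ge\eta$. $\square$

**Lemma E.2 (Rounding).** With a common seed, $\mathrm{Round}(y;\gamma)$ and $\mathrm{Round}(y';\gamma)$ differ with probability at most $2\sqrt b\,\|y-y'\|/\gamma$.

*Proof.* Let $K$ and $K'$ be the balls of radius $\gamma$ around $y$ and $y'$. The outputs agree if the first point that falls in $K\cup K'$ lies in $K\cap K'$. So they differ with probability at most $2\operatorname{vol}(K\setminus K')/\operatorname{vol}(K)$.

Each line parallel to $y-y'$ meets $K\setminus K'$ in length at most $\|y-y'\|$. Writing $v_b$ for the volume of the unit ball of $\mathbb R^b$, we get $\operatorname{vol}(K\setminus K')\le\|y-y'\|v_{b-1}\gamma^{b-1}$. The claim follows from $v_{b-1}/v_b\le\sqrt{(b+1)/(2\pi)}\le\sqrt b$. $\square$

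**Lemma E.3 (Selection).** Select returns an $f$ with $S(f)<\max S-1$ with probability at most $|\mathcal H|e^{-\iota}$. If two scores on the same set satisfy $\|S-S'\|_\infty\le\gamma$, then with a common seed their outputs differ with probability at most $2\iota\gamma$.

*Proof.* Put $w_f=e^{\iota S(f)}$ and $w'_f=e^{\iota S'(f)}$. The output is $f$ with probability $w_f/\sum_gw_g$, which gives the first claim.

Up to ties, both calls return $f$ exactly when $Z_g\ge Z_f\max\{w_g/w_f,w'_g/w'_f\}$ for all $g$. This event has probability
$$\Big(\sum_g\max\Big\{\frac{w_g}{w_f},\frac{w'_g}{w'_f}\Big\}\Big)^{-1}\ge e^{-2\iota\gamma}\frac{w_f}{\sum_gw_g}.$$
Summing over $f$, the calls agree with probability at least $e^{-2\iota\gamma}\ge1-2\iota\gamma$. $\square$
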